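\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\kl}{d_{\mathrm{KL}}}
\newcommand{\PM}{\mathcal{P}_M}
\newcommand{\BOC}{\textsc{BOC}}
\newcommand{\KM}{\textsc{K-means--Maximin}}

\title{A Short Proof of the Optimality of Bandit Online Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits clustering with bandit feedback, in which an agent samples
Gaussian arms adaptively to learn which of them share a mean vector. Yang, Zhong
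and Tan proved that their algorithm \textsc{Bandit Online Clustering} (\BOC) errs
with probability at most $\delta$ and attains the instance-dependent lower bound
on the expected sample complexity as $\delta\to0$. We give a short proof of this
theorem for the same algorithm, threshold and class of instances. The pigeonhole
principle yields the distance to the nearest alternative instance. The inequality
between the harmonic and arithmetic means shows that the sampling proportions are
stable. One pathwise bound on the stopping time then gives termination and
optimality, both almost surely and in expectation. We also correct two auxiliary
statements of the original analysis.
\end{abstract}

\noindent\textbf{Keywords:} clustering, multi-armed bandits, pure exploration,
fixed confidence, asymptotic optimality

\section{Introduction}

Clustering is usually posed for a data set that has already been collected. When
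measurements are noisy and costly, one must also decide which item to measure
next and when to stop. \citet{yzt} modelled this as a bandit problem with $M$
Gaussian arms whose mean vectors take $K$ distinct values. They showed that
recovering the clusters with error probability at most $\delta$ requires
$(D^*-o(1))\log(1/\delta)$ pulls on average, where $D^*$ depends on the instance.
Their main theorem is that the algorithm \BOC\ attains this bound, although it
never enumerates partitions and never solves a $K$-means problem exactly.

\paragraph{Main Contributions.} We prove the whole of this result, including the
formulas that make \BOC\ implementable, by a shorter and more elementary route.
\begin{enumerate}[label=(\roman*)]
\item In Section~\ref{sec:lower}, we compute the distance from an instance to its
alternatives by applying the pigeonhole principle to $K+1$ arms. This replaces a
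four-step construction that relabels and reassigns arms through a sequence of
intermediate instances.

\item In the same section, we compare two allocations through their coordinatewise
harmonic mean. One inequality shows that the allocation used by \BOC\ is well
defined and bounds its sensitivity to the instance. This replaces a uniqueness
proof by contradiction, a joint continuity result and Berge's maximum theorem.

\item In Section~\ref{sec:algo}, we show that for every $D>D^*$ the stopping time
satisfies $\tau_\delta\le D\log(1/\delta)+S$, where $S$ is integrable and does not
depend on $\delta$. This replaces separate almost-sure and in-expectation
analyses, together with the tracking and inversion lemmas that they import.
\end{enumerate}
We use no result of \citet{yzt}. We quote two general inequalities for Gaussian
bandits, both also used in the original proof (Appendix~\ref{app:aux}). One is
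needed for the lower bound and the other for the error probability. The upper
bound on $\tau_\delta$ needs neither.

Two auxiliary statements of \citet{yzt} require correction. Their closed formula
for the distance to the alternatives can fail when two clusters are singletons
(Example~\ref{ex:single}), and the optimal allocation need not be unique
(Example~\ref{ex:unique}). We define $D^*$ and \BOC\ through the underlying
optimization problems, as they do, and prove the main theorem for every instance.

\section{Literature Review}

\paragraph{Clustering with Bandit Feedback.} The model, the lower bound, the
algorithm and the theorem are due to \citet{yzt}, which is the closest earlier
work. \citet{thuot} later obtained non-asymptotic bounds. \citet{yavas} treated a
general family of clustering and matching problems by a Frank--Wolfe method.
\citet{chandran25,chandran26} allowed the arms of a cluster to have different
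distributions. These works analyze other algorithms, and we know of no other
proof of the theorem for \BOC.

\paragraph{Bandit Algorithms and Optimal Allocation.} \BOC\ uses the D-Tracking
rule of \citet{gk}, and our proof keeps the outline of their analysis: accurate
estimates give accurate proportions, which make the stopping statistic grow at
the optimal rate. Continuity of optimal proportions is commonly derived from
Berge's theorem \citep{dk}. Quantitative versions are known for Gaussian best arm
identification \citep{barrier}. Several devices below are borrowed. Passing to the
reciprocals of sample sizes is classical in survey design \citep{kokan,bethel}.
Bounding the count of an arm at its last pull is a standard bandit argument (see,
e.g., \citealp{jourdan}). Integrable random times after which all estimates stay
accurate appear in \citet{qin} and, for clustering, in \citet{chandran26}.
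Finally, \citet{gonzalez} applied the pigeonhole principle to $K+1$ points in his
analysis of the $K$-center problem.

\section{Problem Setup and Preliminaries}

\paragraph{Instances and Partitions.} Fix integers $d\ge1$ and $2\le K<M$. A
\emph{partition} always means a partition of $[M]=\{1,\dots,M\}$ into $K$ nonempty
clusters. An \emph{instance} is a list $\theta=(\theta_1,\dots,\theta_M)$ of
vectors in $\R^d$ that takes exactly $K$ distinct values. Its partition $c$ groups
the arms with equal values. We write $C_1,\dots,C_K$ for the clusters, $\mu(k)$
for the value of $\theta$ on $C_k$, and $n(k)=|C_k|$.

\paragraph{Online Clustering.} At each step the agent, who knows $K$, chooses an
arm $m$ on the basis of the past and receives a fresh sample from
$\mathcal N(\theta_m,\mathbf I_d)$. After $t$ pulls, $N_m(t)$ and
$\hat\theta_m(t)$ denote the number of samples of arm $m$ and their average. The
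agent stops at a stopping time $\tau_\delta$ and outputs a partition
$c^{\mathrm{out}}$. An algorithm is \emph{$\delta$-PAC} if, on every instance, it
stops almost surely and $\Pr(c^{\mathrm{out}}\ne c)\le\delta$.

\paragraph{Other Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\PM$ for
the probability simplex in $\R^M$, and $\kl(p,q)$ for the Kullback--Leibler
divergence between Bernoulli laws. For $x\in(\R^d)^M$ and weights
$\lambda\in[0,\infty)^M$, let
\[
\|x\|_\lambda=\Big(\sum_m\lambda_m\|x_m\|^2\Big)^{1/2},\qquad
\|x\|_\infty=\max_m\|x_m\|,\qquad |\lambda|=\sum_m\lambda_m .
\]
We use the conventions $1/0=\infty$ and $1/\infty=0$.

\section{Lower Bound}\label{sec:lower}

Let $\Alt(c)$ be the set of all $\theta'\in(\R^d)^M$ that take at most $K$ distinct
values and are nonconstant on some cluster of $c$. This is the alternative set of
\citet{yzt}, written in terms of mean vectors. It contains every instance whose
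partition is not $c$. For an instance $\theta$ with partition $c$, define
\[
\rho(\lambda,\theta)=\inf_{\theta'\in\Alt(c)}\|\theta-\theta'\|_\lambda,\qquad
\rho^*=\sup_{\lambda\in\PM}\rho(\lambda,\theta),\qquad
D^*=\frac{2}{(\rho^*)^2}.
\]
Thus $D^*$ is their hardness parameter. Two properties follow at once from the
definition and the triangle inequality.
\begin{enumerate}[label=(P\arabic*)]
\item $\rho(\lambda,\theta)$ is nondecreasing in each $\lambda_m$, and
$\rho(a\lambda,\theta)=\sqrt a\,\rho(\lambda,\theta)$ for $a\ge0$. In particular,
$\rho(\lambda,\theta)\le\rho^*\sqrt{|\lambda|}$.
\item If the instances $\theta$ and $\tilde\theta$ have the same partition, then
$|\rho(\lambda,\theta)-\rho(\lambda,\tilde\theta)|
\le\sqrt{|\lambda|}\,\|\theta-\tilde\theta\|_\infty$.
\end{enumerate}
The usual change of measure gives the lower bound; see Appendix~\ref{app:lower}.

\begin{theorem}[\citealp{yzt}]\label{thm:lower}
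For $\delta\in(0,1/2]$, every $\delta$-PAC algorithm satisfies
$\E[\tau_\delta]\ge D^*\,\kl(\delta,1-\delta)$ on every instance. Consequently,
$\liminf_{\delta\to0}\E[\tau_\delta]/\log(1/\delta)\ge D^*$.
\end{theorem}

The next lemma, proved in Appendix~\ref{app:formula}, evaluates $\rho$ in $O(MKd)$
operations. It says that the cheapest way to change the partition is to make one
arm agree with one other cluster.

\begin{lemma}\label{lem:formula}
Let $\theta$ be an instance with partition $c$, let $\lambda\in[0,\infty)^M$, and
put $w(k)=\sum_{m\in C_k}\lambda_m$. Then
\begin{equation}\label{eq:formula}
\rho(\lambda,\theta)^2=\min_{k\in[K],\ m\notin C_k}\
\frac{\|\theta_m-\mu(k)\|^2}{1/\lambda_m+1/w(k)} .
\end{equation}
Moreover, the infimum defining $\rho$ is unchanged if $\theta'$ ranges only over
instances whose partition is not $c$.
\end{lemma}

The formula in \citet[Section~4]{yzt} lets $m$ range only over arms whose cluster
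has at least two members. Denote the resulting value by
$\rho_\circ(\lambda,\theta)^2$. If $C_l=\{m\}$ and $n(k)\ge2$, then the term
$(m,k)$ of \eqref{eq:formula} is at least the term $(j,l)$ for any $j\in C_k$.
Hence $\rho_\circ=\rho$ when at most one cluster is a singleton. Otherwise the two
can differ.

\begin{example}\label{ex:single}
Let $d=1$, $K=3$ and $\theta=(0,1,5,5)$, and let $\lambda$ be uniform. Then
$\rho_\circ^2=2$. But for small $s>0$, the instance $(\frac12,\frac12,5,5+s)$ has
a different partition and lies at squared distance $\frac18+\frac{s^2}4$ from
$\theta$. Merging two singletons frees a center, which then splits another cluster
at arbitrarily small cost.
\end{example}

We call $\lambda$ \emph{balanced} if it is constant on each cluster. The following
result is proved in Appendix~\ref{app:stable}.

\begin{proposition}\label{prop:stable}
For every instance $\theta$, the function $\rho(\cdot,\theta)$ has exactly one
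balanced maximizer $\lambda^*(\theta)$ on $\PM$. Its entries are positive, and
$\rho^*>0$. If an instance $\tilde\theta$ has the same partition as $\theta$, then
\begin{equation}\label{eq:stable}
\|\lambda^*(\tilde\theta)-\lambda^*(\theta)\|^2
\le\frac{16}{\rho^*}\,\|\tilde\theta-\theta\|_\infty .
\end{equation}
\end{proposition}

Substituting balanced weights into \eqref{eq:formula} gives
\begin{equation}\label{eq:convex}
D^*=2\min_{w\in\mathcal P_K}\ \max_{k\ne l}\
\Big(\frac{n(l)}{w(l)}+\frac1{w(k)}\Big)\|\mu(k)-\mu(l)\|^{-2}.
\end{equation}
This is a convex program in $K$ variables. Its solution $w^*$ gives
$\lambda^*_m(\theta)=w^*(k)/n(k)$ for $m\in C_k$. \citet{yzt} also compute the
balanced maximizer. They state that there is no other maximizer, but this is not
always so, and we do not need it.

\begin{example}\label{ex:unique}
Let $d=1$, $K=2$ and $\theta=(0,0,0,0,1,1)$. By \eqref{eq:formula}, every
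$\lambda\in\PM$ has $\rho^{-2}\ge4/w(1)+1/w(2)\ge9$. Equality holds at
$\lambda=(\frac16,\frac16,\frac16,\frac16,s,\frac13-s)$ for every
$s\in[\frac2{15},\frac15]$.
\end{example}

\section{Algorithm: Bandit Online Clustering}\label{sec:algo}

We restate \BOC\ in our notation. It first pulls each arm once. In each round
$t=M,M+1,\dots$, it chooses an instance $\theta^t$ and makes pull number $t+1$ as
follows, with ties broken by a fixed rule.
\begin{itemize}
\item \emph{Forced round.} If $\min_mN_m(t)\le\sqrt t-M/2$, it sets
$\theta^t=\theta^{t-1}$ and pulls an arm with the smallest count.
\item \emph{Tracking round.} Otherwise, it lets $\theta^t$ be the output of \KM\ on
the points $\hat\theta_m(t)$ with weights $N_m(t)$. It then pulls an arm that
maximizes $t\lambda_m^*(\theta^t)-N_m(t)$.
\end{itemize}
Round $M$ is a tracking round, so $\theta^t$ is always defined. The algorithm stops
at the first $t>M$ with $Z(t)\ge\beta(\delta,t)$, where $Z$ and $\beta$ are given
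in Section~\ref{sec:stop}. It outputs the partition of $\theta^{t-1}$.

The sampling rule does not involve $\delta$. We therefore let it run forever, which
defines all the times $\tau_\delta$ on one trajectory. From now on $\theta$ is the
true instance, $c$ is its partition, $\lambda^*=\lambda^*(\theta)$, and
$\Delta=\min_{k\ne l}\|\mu(k)-\mu(l)\|$.

\subsection{Weighted $K$-means with Maximin Initialization}

Given points $x_1,\dots,x_M$ with positive weights, \KM\ takes one of them as a
first center. Until there are $K$ centers, it adds a point farthest from the
current set of centers \citep{gonzalez}. It then alternates two steps until the
assignment repeats: assign each point to its nearest center, and move each center
to the weighted mean of its points. The output $\tilde\theta$ lists the center of
each point. If a cluster becomes empty or two final centers coincide, we let it
return an arbitrary fixed instance; this choice does not affect the analysis. The
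following guarantee of \citet{yzt} is reproved in Appendix~\ref{app:kmeans}.

\begin{lemma}\label{lem:kmeans}
If $\|x-\theta\|_\infty\le\epsilon<\Delta/4$, then the output $\tilde\theta$ has
partition $c$ and $\|\tilde\theta-\theta\|_\infty\le\epsilon$.
\end{lemma}

\subsection{Sampling Rule}

A tracking round at time $t$ occurs only when every count exceeds $\sqrt t-M/2$.
Late tracking rounds are therefore accurate, and forced exploration needs no
separate analysis. Looking at the last pull of each arm then gives the next
result; see Appendix~\ref{app:sampling}.

\begin{proposition}\label{prop:sampling}
Let $0<\eta<1/(2M)$ be such that $\epsilon:=\rho^*\eta^2/16<\Delta/4$. There is a
random variable $T>M$ with $\E[T]<\infty$ such that, for every integer $t\ge T$,
the instance $\theta^{t-1}$ has partition $c$ and
\[
\|\theta^{t-1}-\theta\|_\infty\le\epsilon,\qquad
\|\hat\theta(t)-\theta\|_\infty\le\epsilon,\qquad
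\max_m\Big|\frac{N_m(t)}t-\lambda_m^*\Big|\le2M\eta .
\]
\end{proposition}

\subsection{Stopping Rule}\label{sec:stop}

The statistic and threshold of \BOC\ are
\begin{align*}
Z(t)&=\frac12\Big(\rho(N(t),\theta^{t-1})
-\|\hat\theta(t)-\theta^{t-1}\|_{N(t)}\Big)_+^2,\\
\beta(\delta,t)&=2d\sum_m\log(4+\log N_m(t))
+Md\,\Psi\Big(\frac{\log(1/\delta)}{Md}\Big).
\end{align*}
Here $(x)_+=\max(x,0)$ and, with $\zeta$ the Riemann zeta function,
\[
\Psi(x)=\min_{1/2<h<1}\frac{g(h)+x}h,\qquad
g(h)=2h-2h\log(4h)+\log\zeta(2h)-\tfrac12\log(1-h).
\]
Since $Z(t)$ is built from a difference of distances, the triangle inequality
reduces correctness to concentration; see Appendix~\ref{app:stopping}.

\begin{proposition}\label{prop:stopping}
For every $\delta\in(0,1)$, \BOC\ satisfies
$\Pr(\tau_\delta<\infty,\ c^{\mathrm{out}}\ne c)\le\delta$.
\end{proposition}

\subsection{Sample Complexity Analysis}

We can now state the main theorem in a pathwise form, which is proved in
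Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every instance and every $D>D^*$, there is a random variable $S$ with
$\E[S]<\infty$ such that, almost surely, \BOC\ satisfies
\begin{equation}\label{eq:main}
\tau_\delta\le D\log(1/\delta)+S\qquad\text{for all }\delta\in(0,1).
\end{equation}
Consequently, \BOC\ is $\delta$-PAC, and
\[
\limsup_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}\le D^*
\ \text{ almost surely},\qquad
\lim_{\delta\to0}\frac{\E[\tau_\delta]}{\log(1/\delta)}=D^*.
\]
\end{theorem}

\begin{remark}
One could instead run \BOC\ with $\rho_\circ$ in place of $\rho$. Let
$D_\circ\le D^*$ be the corresponding constant. By \eqref{eq:twopoint} below,
$\rho_\circ$ is the distance from $\theta$ to a set that depends only on $c$,
namely the lists that are constant on $C_k\cup\{m\}$ for some permitted pair
$(m,k)$. It therefore satisfies (P1) and (P2). It also vanishes exactly when some
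weight is zero. The proofs of Propositions~\ref{prop:stable}
and~\ref{prop:sampling} and of \eqref{eq:main} then apply unchanged, with $D_\circ$
for $D^*$. So the upper bounds on the sample complexity hold for this variant too.
However, in Example~\ref{ex:single} we have $D_\circ\le1$, whereas
$\rho^2\le(1/\lambda_1+1/\lambda_2)^{-1}\le1/4$ on $\PM$ gives $D^*\ge8$. By
Theorem~\ref{thm:lower}, the variant is not $\delta$-PAC for small $\delta$. An
implementation should thus use \eqref{eq:formula} and \eqref{eq:convex}.
\end{remark}

\section{Conclusion}

The optimality of \BOC\ rests on two facts about the distance $\rho$. It is
determined by one arm and one cluster, and for balanced weights $\rho^{-2}$ is
convex in the reciprocals of the weights. The rest of the upper bound consists of
the triangle inequality, a Gaussian tail bound and counting. Our proofs of both
facts use the quadratic form of the Gaussian divergence, and we have not addressed
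other noise models.

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

Both lemmas concern a bandit with $n$ scalar unit-variance Gaussian arms, sampled
by an arbitrary adaptive rule. The means are $u_a$, the counts are $N_a(t)$, and
the empirical means are $\hat u_a(t)$.

\begin{lemma}[{\citealp[Lemma~1]{kcg}}]\label{lem:kcg}
Let $u,u'\in\R^n$, let $\tau$ be a stopping time that is almost surely finite under
both, and let $E$ be an event determined by the history up to $\tau$. Then
\[
\frac12\sum_a\E_u[N_a(\tau)]\,(u_a-u'_a)^2
\ge\kl\big(\Pr\nolimits_u(E),\Pr\nolimits_{u'}(E)\big).
\]
\end{lemma}

\begin{lemma}[{\citealp[Theorem~9]{kk}}]\label{lem:kk}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, at every time $t$ by
which all arms have been pulled,
\[
\frac12\sum_aN_a(t)(\hat u_a(t)-u_a)^2
<2\sum_a\log(4+\log N_a(t))+n\,\Psi\Big(\frac{\log(1/\delta)}n\Big).
\]
\end{lemma}

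We apply them with $n=Md$, regarding a pull of arm $m$ as $d$ consecutive pulls of
scalar arms, one for each coordinate of $\theta_m$.

\section{Proofs of Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may assume $\E[\tau_\delta]<\infty$. Put $\lambda_m=\E[N_m(\tau_\delta)]$, so
that $|\lambda|=\E[\tau_\delta]$. Let $\theta'$ be an instance whose partition is
not $c$. The event $\{c^{\mathrm{out}}=c\}$ has probability at least $1-\delta$
under $\theta$ and at most $\delta$ under $\theta'$. Since $\delta\le1/2$,
Lemma~\ref{lem:kcg} gives
$\frac12\|\theta-\theta'\|_\lambda^2\ge\kl(1-\delta,\delta)=\kl(\delta,1-\delta)$.
We take the infimum over $\theta'$ by Lemma~\ref{lem:formula}, which is proved
next, and then use (P1):
\[
\kl(\delta,1-\delta)\le\tfrac12\rho(\lambda,\theta)^2\le\E[\tau_\delta]/D^*.
\]
Finally, $\kl(\delta,1-\delta)/\log(1/\delta)\to1$ as $\delta\to0$. \qed

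\subsection{Proof of Lemma~\ref{lem:formula}}\label{app:formula}

Let $q(m,k)$ be the fraction in \eqref{eq:formula}. Minimizing a quadratic shows
that
\begin{equation}\label{eq:twopoint}
q(m,k)=\min_{v\in\R^d}
\big\{\lambda_m\|\theta_m-v\|^2+w(k)\|\mu(k)-v\|^2\big\}.
\end{equation}

\emph{Lower bound.} Let $\theta'\in\Alt(c)$. In each cluster $C_k$, choose an arm
$r_k$ that minimizes $\|\mu(k)-\theta'_j\|$ over $j\in C_k$. Since $\theta'$ is
nonconstant on some cluster $C_l$, there is also an arm $r_0\in C_l$ with
$\theta'_{r_0}\ne\theta'_{r_l}$. As $\theta'$ takes at most $K$ values, two of the
$K+1$ arms $r_0,\dots,r_K$ share a value $v$. They are not the pair $\{r_0,r_l\}$,
so they lie in different clusters. One of them is $r_k$ for some $k\ge1$; call the
other $m$. By the choice of $r_k$, every $j\in C_k$ has
$\|\mu(k)-\theta'_j\|\ge\|\mu(k)-v\|$. Therefore
\[
\|\theta-\theta'\|_\lambda^2
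\ge\lambda_m\|\theta_m-v\|^2+w(k)\|\mu(k)-v\|^2\ge q(m,k).
\]

\emph{Upper bound.} Fix $k$ and $m\notin C_k$, and let $v$ attain
\eqref{eq:twopoint}. Let $\theta'$ equal $v$ on $C_k\cup\{m\}$ and $\theta$
elsewhere, so that $\|\theta-\theta'\|_\lambda^2=q(m,k)$. Modify $c$ by moving $m$
into $C_k$. If this empties the cluster of $m$, refill it with one arm from a
cluster of $c$ of size at least two, which exists because $M>K$. The result is a
partition $c'\ne c$, and $\theta'$ is constant on each of its clusters. An
arbitrarily small perturbation makes these $K$ constants distinct. Hence $\theta'$
is a limit of instances with partition $c'$, all of which lie in $\Alt(c)$. This
proves both claims. \qed

\subsection{Proof of Proposition~\ref{prop:stable}}\label{app:stable}

By \eqref{eq:formula}, $\rho(\cdot,\theta)$ is continuous on $\PM$, and it is
positive exactly when all weights are positive. Averaging $\lambda$ within each
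cluster preserves every $w(k)$ and does not decrease the smallest weight in any
cluster, so it does not decrease $\rho$. Hence a balanced maximizer $\lambda^*$
exists, $\rho^*>0$, and all maximizers have positive entries.

For positive balanced weights that equal $1/y_k$ on $C_k$, formula
\eqref{eq:formula} reads
\[
\rho^{-2}=\max_{k\ne l}\frac{y_l+y_k/n(k)}{\|\mu(k)-\mu(l)\|^2},
\]
which is convex in $y$. Let $\lambda\in\PM$ be positive and balanced, and let
$\nu_m=2\lambda_m\lambda^*_m/(\lambda_m+\lambda^*_m)$. Then $1/\nu_m$ is the
midpoint of $1/\lambda_m$ and $1/\lambda^*_m$, so convexity gives
$\rho(\nu,\theta)\ge\min\{\rho(\lambda,\theta),\rho^*\}=\rho(\lambda,\theta)$. On
the other hand,
\[
|\nu|=\sum_m\Big(\frac{\lambda_m+\lambda_m^*}2
-\frac{(\lambda_m-\lambda_m^*)^2}{2(\lambda_m+\lambda_m^*)}\Big)
\le1-\frac14\|\lambda-\lambda^*\|^2 .
\]
By (P1) and $\sqrt{1-x}\le1-x/2$, we obtain
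\begin{equation}\label{eq:growth}
\rho(\lambda,\theta)\le\rho(\nu,\theta)\le\rho^*\sqrt{|\nu|}
\le\rho^*\Big(1-\frac18\|\lambda-\lambda^*\|^2\Big).
\end{equation}
In particular, $\lambda^*$ is the only balanced maximizer.

Now take $\lambda=\lambda^*(\tilde\theta)$ and
$\epsilon=\|\tilde\theta-\theta\|_\infty$. By (P2) and the optimality of $\lambda$
for $\tilde\theta$,
\[
\rho(\lambda,\theta)\ge\rho(\lambda,\tilde\theta)-\epsilon
\ge\rho(\lambda^*,\tilde\theta)-\epsilon\ge\rho^*-2\epsilon .
\]
Comparing this with \eqref{eq:growth} gives \eqref{eq:stable}. \qed

\section{Proofs of Section~\ref{sec:algo}}

\subsection{Proof of Lemma~\ref{lem:kmeans}}\label{app:kmeans}

The points $x_m$ with $m\in C_k$ lie in the closed ball of radius $\epsilon$ around
$\mu(k)$. Distances within one of these $K$ balls are at most $2\epsilon$, while
distances between different balls exceed $2\epsilon$. So as long as some ball has
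no center, a point farthest from the centers lies in such a ball. The
initialization therefore puts one center in each ball. Whenever there is one
center in each ball, the assignment step returns $c$, and the averaging step keeps
each center in its ball by convexity. \qed

\subsection{Proof of Proposition~\ref{prop:sampling}}\label{app:sampling}

We may realize the observations by giving each arm an i.i.d.\ sequence, whose $j$th
term is revealed at its $j$th pull. Let $L$ be the supremum of those $j$ for which,
for some arm $m$, the average of the first $j$ terms is more than $\epsilon$ from
$\theta_m$. Set $L=0$ if there is no such $j$. The Gaussian tail bound, applied to
each arm and coordinate, gives
\[
\E[L^2]\le\sum_{j\ge1}j^2\cdot2Md\,e^{-j\epsilon^2/(2d)}<\infty .
\]
Put $T_0=(L+M)^2$ and $T=\max\{T_0/\eta,\ \eta^{-2}\}$. Then $T>M$ and
$\E[T]<\infty$. Fix an integer $t\ge T$, so that
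$\eta t\ge\max\{T_0,\sqrt t\}\ge1$. Call round $s$ \emph{good} if it is a tracking
round and $s\ge T_0$. Consider a round $s<t$, and let $m$ be the arm pulled in it.
\begin{itemize}
\item Suppose that $s$ is good. Then all counts exceed $\sqrt s-M/2>L$, so all
empirical means are within $\epsilon$ of the true means at time $s$ and at all
later times. By Lemma~\ref{lem:kmeans}, $\theta^s$ has partition $c$ and
$\|\theta^s-\theta\|_\infty\le\epsilon$. By \eqref{eq:stable},
$\|\lambda^*(\theta^s)-\lambda^*\|\le\eta$. The numbers
$s\lambda^*_j(\theta^s)-N_j(s)$ sum to zero over the arms $j$, so the largest is
nonnegative. Thus $N_m(s)\le s\lambda_m^*(\theta^s)\le t(\lambda_m^*+\eta)$.
\item Suppose that $s$ is not good. Either it is forced and $N_m(s)\le\sqrt s$, or
$N_m(s)\le s<T_0$. In both cases $N_m(s)\le\eta t$.
\end{itemize}
For any arm $m$, either $N_m(t)=1$, or $N_m(t)=N_m(s)+1$ where $s<t$ is the last
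round in which $m$ is pulled. Hence
\begin{equation}\label{eq:counts}
N_m(t)\le t(\lambda_m^*+2\eta)\qquad\text{for all }m .
\end{equation}
Summing \eqref{eq:counts} over the other arms gives
$N_m(t)\ge t(\lambda_m^*-2M\eta)$. This proves the claim on the counts.

If no round before $t$ were good, the same reasoning would give
$N_m(t)\le2\eta t$ for all $m$, and so $t\le2M\eta t<t$. Therefore some round
before $t$ is good, and hence so is the last tracking round $s<t$. Since
$\theta^{t-1}=\theta^s$, the first case above gives the remaining claims. \qed

\subsection{Proof of Proposition~\ref{prop:stopping}}\label{app:stopping}

If $\theta^{t-1}$ has a partition $c'\ne c$, then $\theta\in\Alt(c')$, and so
\[
\rho(N(t),\theta^{t-1})\le\|\theta^{t-1}-\theta\|_{N(t)}
\le\|\theta^{t-1}-\hat\theta(t)\|_{N(t)}+\|\hat\theta(t)-\theta\|_{N(t)} .
\]
Stopping at time $t$ with a wrong output therefore implies
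$\frac12\|\hat\theta(t)-\theta\|_{N(t)}^2\ge Z(t)\ge\beta(\delta,t)$. By
Lemma~\ref{lem:kk}, this happens for some $t$ with probability at most
$\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\lambda_{\min}=\min_m\lambda^*_m>0$. Take $\eta$, $\epsilon$ and $T$ as in
Proposition~\ref{prop:sampling}, with $\eta<\lambda_{\min}/(2M)$. For $t\ge T$ we
have $N_m(t)\ge(1-2M\eta/\lambda_{\min})\,t\lambda_m^*$ for all $m$. Hence (P2) and
(P1) give
\[
\rho(N(t),\theta^{t-1})\ge\rho(N(t),\theta)-\epsilon\sqrt t
\ge\Big(\rho^*\sqrt{1-2M\eta/\lambda_{\min}}-\epsilon\Big)\sqrt t .
\]
Also $\|\hat\theta(t)-\theta^{t-1}\|_{N(t)}\le2\epsilon\sqrt t$. It follows that
\[
Z(t)\ge at\quad\text{for all }t\ge T,\qquad\text{where}\quad
a=\frac12\Big(\rho^*\sqrt{1-2M\eta/\lambda_{\min}}-3\epsilon\Big)_+^2 .
\]
As $\eta\to0$, we have $a\to1/D^*>1/D$. We can therefore fix $\eta$ and
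$h\in(1/2,1)$ such that $a>1/(hD)$. Using this $h$ in the definition of $\Psi$,
\[
\beta(\delta,t)\le2Md\log(4+\log t)+\frac{Md\,g(h)}h+\frac{\log(1/\delta)}h .
\]
The first two terms sum to at most $(a-1/(hD))\,t$ once $t\ge t_0$, for a constant
$t_0>0$ that does not depend on $\delta$. The third is at most $t/(hD)$ once
$t\ge D\log(1/\delta)$. So every integer $t\ge\max\{T,t_0,D\log(1/\delta)\}$
satisfies $\beta(\delta,t)\le at\le Z(t)$. This proves \eqref{eq:main} with
$S=T+t_0+1$.

In particular $\tau_\delta$ is almost surely finite, so \BOC\ is $\delta$-PAC by
Proposition~\ref{prop:stopping}. Divide \eqref{eq:main}, or its expectation, by
$\log(1/\delta)$. Letting $\delta\to0$, and then letting $D$ decrease to $D^*$
along a sequence, bounds both upper limits by $D^*$. Theorem~\ref{thm:lower}
supplies the matching lower limit for the expectation. \qed

\end{document}
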